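# No Dearer to Learn than to Check: Instance-Optimal Certification of Test-Time Scaling Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pass@$k$, like many numbers reported for a language model, averages a function of each question's success probability over a fixed benchmark. An audit that certifies such a number saves answers by spending them where they matter, and it does not know in advance where that is. We show that this ignorance is nearly free. Our competitor is the cheapest valid audit designed with exact knowledge of the benchmark's success probabilities, lacking only their order. We give an explicit lower bound on its cost at every benchmark and every finite precision. One audit, told nothing and using no pilot, attains the bound up to polylogarithmic factors, with an arbitrarily small relative widening of the band. The result holds for every metric with a bounded number of monotone convex or concave pieces, jumps included. It also holds for whole curves: pass@$k$, binary majority voting, and best-of-$k$ with a pass/fail verifier of known false-positive rate. Under a power law of difficulty with exponent at least $1/2$, the entire pass@$k$ curve costs what its first point costs, up to logarithms. For metrics with many pieces, and for best-of-$k$ with arbitrary scores, every audit loses a polynomial factor at some benchmark.

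## 1 Introduction

A test-time scaling curve reports how accuracy grows when a model may give $k$ answers to each question. For pass@$k$ (Chen et al., 2021), a question solved with probability $p$ contributes $1-(1-p)^k$. A confidence band for the curve is paid for in generated answers, and questions deserve very unequal shares of them. For pass@1000, a question solved half the time is settled after a few answers. A question that has failed a hundred times is not settled at all. The audit starts without knowing which is which.

Sarkar and Baichoo (2026) studied the cost of such a band on a fixed benchmark. For best-of-$k$ they found its worst case over classes of laws, and its leading term at one benchmark as the half-width $\varepsilon$ tends to zero. The second result needs a pilot that, at practical precision, costs more than it saves. They also showed that no audit is optimal at every benchmark, because an audit that has memorized the correctness table only has to spot-check it. They left open how to learn the allocation along the way and pay only for the learning that is used.

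A memorized table loses its value once the questions are shuffled. A competitor can still know everything else: how many questions are unsolvable, how many are solved once in a thousand tries, and hence the exact curve. Since it must be valid on other benchmarks too, it has to check what it was told. For a large class of curves we prove that this check is essentially as expensive as starting from nothing.

**What knowing the benchmark is worth.** We prove the following.

- *The price at every benchmark* (Theorem 2(i)). An explicit quantity $\Psi$ bounds the competitor's cost from below, for every metric, benchmark and precision. The main step shows that adaptive sampling cannot cheaply verify the composition of a shuffled list, even when all its entries are known exactly (Lemma 7).
- *A thinning audit* (Theorem 2(ii)). One audit attains $\Psi$ up to logarithms. For curves with few bends in the success probability, this answers the open problem in an instance-by-instance form.
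- *A transition for pass@$k$* (Corollary 3). When the failure rate decays like $k^{-\alpha}$, the price of all budgets up to $K$ is $\varepsilon^{-2}\max\{1,\min(K,\varepsilon^{-1/\alpha})^{1-2\alpha}\}$, up to logarithms.
- *Where the guarantee ends* (Proposition 5). A polynomial dependence on the number of bends is necessary. For best-of-$k$ with arbitrary scores, no such theorem holds.

**Outline.** Section 2 describes the model and Section 3 states the price. Section 4 gives the audit and proves its coverage. Section 5 treats the two limits. The longer proofs are in Appendices A–E.

## 2 The problem

**Questions, answers and metrics.** A benchmark is a list $\mathbf p=(p_1,\dots,p_M)\in[0,1]^M$. An answer generated at question $x$ is correct with probability $p_x$, independently of all others, and the audit observes its correctness. A *metric* is a function $f:[0,1]\to[0,1]$, with target
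$$\theta_f(\mathbf p)=\frac1M\sum_{x=1}^Mf(p_x).$$
A *curve* is a family of $K$ metrics.

We measure difficulty on the variance-stabilizing scale and write
$$u_x=\arcsin\sqrt{p_x}\in[0,\pi/2],\qquad g(u)=f(\sin^2u).$$
About $h^{-2}$ answers locate $u_x$ to within $h$, whatever $p_x$ is.

**Audits and their competitor.** An audit chooses questions and a stopping time adaptively, and may randomize. Fix $0<\varepsilon,\delta\le1/4$. An audit is *$\varepsilon$-valid* if it returns intervals of width at most $2\varepsilon$ and, at every list, the probability that it stops with some interval missing its target is at most $\delta$. Its cost is the number $N$ of answers. Put
$$\mathrm{OPT}_\varepsilon(\mathbf p)=\inf_{\varepsilon\text{-valid audits}}\ \frac1{M!}\sum_{\text{relabelings }\mathbf p'\text{ of }\mathbf p}\mathbb E_{\mathbf p'}N .$$
The infimum is taken separately for each $\mathbf p$, so the competitor may be built around the multiset $\{p_x\}$. This is order-oblivious instance optimality (Afshani et al., 2017; Narayanan et al., 2024).

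**Curves with few bends.** A metric has *$r$ pieces* if $r-1$ points cut $(0,\pi/2)$ into open intervals on each of which $g$ is monotone and either convex or concave. Continuity at the cuts is not required.

A curve has *complexity at most $r$* if some of its members, the *leaders*, have at most $r$ pieces in total, and every member $f$ has a leader $\varphi$ with
$$|f(p)-f(p')|\le2|\varphi(p)-\varphi(p')|\qquad\text{for all }p,p'.\tag{1}$$

**Proposition 1 (Standard curves).** *A threshold $\mathbf 1\{p>t\}$ has at most two pieces, and so does a binomial tail $\mathbb P\{\operatorname{Bin}(k,p)\ge j\}$. Over budgets $k\le K$, each of the following curves has complexity $O(\log2K)$:*

*(i) pass@$k$, and the probability $p^k$ that all $k$ answers are correct;*

*(ii) best-of-$k$ with a verifier that passes every correct answer and passes each wrong one independently with a known probability $\beta$;*

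*(iii) binary majority voting, $\mathbb P\{\operatorname{Bin}(k,p)>k/2\}$ for odd $k$.*

*Proof.* The threshold is clear. For a tail with $1\le j\le k$, $g'$ is proportional to $\sin^{2j-1}u\,\cos^{2(k-j)+1}u$, which is log-concave and hence unimodal.

In (ii), put $v=\cos u$ and $b=1-\beta$. Then
$$g_k(u)=F(v)=\frac{(1-v^2)(1-b^kv^{2k})}{1-bv^2},\qquad g_k''=(1-v^2)F''-vF'.$$
Thus $(1-bv^2)^3g_k''$ is a polynomial in $v$ with a bounded number of monomials. By Descartes' rule it has a bounded number of sign changes. Also $f_k(p)=\mathbb E\{1-(1-p)^{\min(G,k)}\}$, where $G$ is the first position at which a wrong answer would be passed. Hence $0\le f_k'\le2f_a'$ for $a\le k\le2a$, and the powers of two serve as leaders. Taking $\beta=0$ gives pass@$k$, and reflection gives $p^k$.

In (iii), $g_k'=(\sin2u)^k/I_k$ with $I_k=\int_0^{\pi/2}\sin^kt\,dt$. Wallis' bounds $\pi/\{2(k+1)\}\le I_k^2\le\pi/(2k)$ give $g_k'\le2g_a'$ for $a\le k\le3a$. The powers of three serve as leaders. ∎

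In (ii) the verdicts can be simulated from the correctness bits, so showing them to the competitor does not help it.

## 3 The price at every benchmark

Fix a metric and a list, and put $\tau=M\varepsilon$. Let $o_x(h)$ be the oscillation (supremum minus infimum) of $g$ on $[u_x-h,u_x+h]\cap[0,\pi/2]$. Call the scale $h>0$ *unresolved* if
$$\sum_xo_x(h)>2\tau .$$
At such a scale, knowing every $u_x$ to within $h$ does not yet give a narrow enough interval.

For an interval $I$, let $n_I$ be the number of questions with $u_x\in I$. Let $\mathrm{SS}_I$ be the sum of squared deviations of their values $g(u_x)$ from the mean of those values. Define
$$A(h)=\sum_x\min\Bigl\{1,\frac{o_x(h)}\tau\Bigr\},\qquad B(h)=\max_{|I|\le h}\,n_I\min\Bigl\{1,\frac{\mathrm{SS}_I}{\tau^2}\Bigr\},$$
$$\Psi_f=\sup_{h\text{ unresolved}}\frac{A(h)+B(h)}{h^2}.\tag{2}$$
An empty supremum is zero. For a curve, $\Psi$ is the largest $\Psi_f$ among its members.

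**Theorem 2 (Price at every benchmark).** *There are universal constants $c,C>0$ such that the following hold.*

*(i) For every curve and every list,*
$$\mathrm{OPT}_\varepsilon(\mathbf p)\ge\frac{c\,\Psi}{\log^2(2M)}.$$

*(ii) For every curve of complexity at most $r$ and every $\gamma\in(0,1]$, one $(1+\gamma)\varepsilon$-valid audit satisfies, at every list,*
$$\mathbb EN\le Cr^3\gamma^{-2}L^8(1+\Psi),\qquad L=\log\frac{2KM(2+\Psi)}{\varepsilon\delta}.$$

*In particular, this audit has $\mathbb EN\le Cr^3\gamma^{-2}L^{10}\{1+\mathrm{OPT}_\varepsilon(\mathbf p)\}$ at every list.*

Nothing is assumed about the success probabilities or about the relative sizes of $M$, $K$ and $1/\varepsilon$.

**Two obstructions.** Suppose every question has been located to within $h$ for free. Learning appreciably more about one of them costs $h^{-2}$ answers. The numerator of (2) counts the questions that must be examined at that cost.

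- *Questions that may have moved.* A few questions could lie elsewhere in their windows. To exclude this, an audit must examine question $x$ with probability about $\min\{1,o_x(h)/\tau\}$. This gives $A$, which is owed even when the order of the list is known.
- *Questions that look alike.* Questions in one window are hard to tell apart but may contribute different values. Averaging them is a survey of size $n_I\min\{1,\mathrm{SS}_I/\tau^2\}$. This gives $B$, which is owed even when the result of the survey is known in advance.

Two facts will be used repeatedly. With $\Omega=\sum_xo_x(h)/\tau$,
$$A(h)\le\Omega,\qquad B(h)\le\Omega^2,\tag{3}$$
because $n_I\mathrm{SS}_I\le\{\sum_{u_x\in I}o_x(h)\}^2$. At an unresolved scale, either some $o_x(h)\ge\tau$ or $A(h)=\Omega>2$. Hence
$$A(h)\ge1\quad\text{and}\quad\Psi_f\ge h^{-2}\qquad\text{for unresolved }h.\tag{4}$$

**Examples.** Let $g$ be continuously differentiable, with some $g'(u_x)\ne0$, and let $\varepsilon\to0$ at a fixed list. The finest unresolved scale dominates, and $\Psi_f$ has order $\{M^{-1}\sum_x|g'(u_x)|\}^2/\varepsilon^2$. This is the cost under Neyman allocation, the counterpart of the term $\Gamma/\varepsilon^2$ of Sarkar and Baichoo.

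Next let $f=\mathbf 1\{p>1/2\}$, with a fraction $\rho\le1/2$ of the questions at $1/2+\Delta$ and the rest at $1/2-\Delta$. Then (2) has order $\Delta^{-2}\min\{M,\,1/\varepsilon+\rho/\varepsilon^2\}$. The last term, which comes from $B$, is the rate of Lee and Valiant (2021). Here the gap $\Delta$ is not promised to the audit.

The last example has a power law of hard questions, the explanation that Schaeffer et al. (2025) give for failure rates decaying like $k^{-\alpha}$.

**Corollary 3 (Pass@$k$ under a power law).** *Fix $\alpha>0$, let $u_x=(x/M)^{1/(2\alpha)}$ and let $M\ge1/\varepsilon$. For $\varepsilon$ below a constant depending on $\alpha$, the curve of pass@$k$ for $k\le K$ has*
$$\Psi\asymp\varepsilon^{-2}\max\bigl\{1,\ \min(K,\varepsilon^{-1/\alpha})^{1-2\alpha}\bigr\},$$
*with constants depending only on $\alpha$.*

The proof is in Appendix D. At $\alpha=1/2$ and $K\asymp\varepsilon^{-2}$, sampling $\varepsilon^{-2}$ random questions until their first success, or for $K$ answers, costs order $\varepsilon^{-3}$. The price is $\varepsilon^{-2}$, and the audit attains it up to logarithms without being told that the list follows a power law.

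## 4 The thinning audit

The audit locates questions at finer and finer scales, and at each scale it drops a random part of them. The ideal sampling rates depend on the unknown $\mathrm{SS}_I$. We avoid estimating these. A metric with few pieces leaves only logarithmically many strata at each scale, so we can afford to give all strata the same share.

At level $j$ let $h_j=2^{-j}$. A *label* is a multiple $z$ of $h_j$ obtained by rounding a point of $[0,\pi/2]$. Its *window* is $[z-3h_j,z+3h_j]\cap[0,\pi/2]$. Given a leader, viewed as a function of $u$, let $w(z)$ be its oscillation on this window.

**Lemma 4 (Few strata).** *For a leader with $r'$ pieces, the labels of each level can be partitioned into $O\{r'\log(2/\varepsilon)\}$ strata, each of one of three kinds.*

- *Flat: $w\le\varepsilon$ on the stratum.*
- *Smooth: $w$ varies by at most a factor two on the stratum, and on the window of each of its labels $z$, every difference quotient of the leader has absolute value at least $w(z)/(12h_j)$.*
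- *Single: the stratum is one label.*

*Proof.* Write $h=h_j$. Put all labels with $w\le\varepsilon$ in the flat stratum. Call another label regular if $[z-9h,z+9h]$ lies within one piece and $w(z\pm6h)\ge w(z)/2$. By convexity or concavity, every difference quotient in the window of $z$ lies between those across the windows of $z-6h$ and $z+6h$. These two have the same sign and absolute value at least $w(z)/(12h)$. Grouping regular labels by the dyadic size of $w$ gives $O\{\log(2/\varepsilon)\}$ smooth strata.

Make every remaining label single. At most $19(r'+1)$ of them lie within $9h$ of a cut or an endpoint. Within a piece $w$ is monotone, say nondecreasing, so each of the others has $w(z-6h)<w(z)/2$. If $z<z'$ are two such labels in one piece, congruent modulo $6h$, then $w(z')>2w(z)$. Since $\varepsilon<w\le1$, a piece holds at most $6\{1+\log_2(1/\varepsilon)\}$ of them. ∎

**The audit.** Let $S=O\{r\log(2/\varepsilon)\}$ bound the number of strata at one level, summed over leaders. The audit runs in epochs $J=1,2,\dots$, each with fresh answers and fresh randomness. In epoch $J$ put $\delta_J=\delta/(2J^2)$, $m_j=4^{J-j}$ and
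$$\ell=C_1\{JS\log(2M/\varepsilon)+\log(K/\delta_J)\},\qquad\Lambda=\frac{C_2JS\ell}{\gamma^2},\qquad a=\frac{\gamma\tau}{4\ell},$$
where $C_1$ and $C_2$ are large universal constants.

Every question has the label $z_0(x)=1$ at level 0. For $1\le j\le J$, the label $z_j(x)$ is $\arcsin\sqrt{\hat p}$ rounded to the nearest multiple of $h_j$. Here $\hat p$ is the success rate of the first $t_j=\lceil4^{j+1}\log(4MJ/\delta_J)\rceil$ answers at $x$. Write $W_j(x)$ and $w_j(x)$ for the corresponding window and oscillation. Labels are defined for all questions, but answers are generated only when step 2 asks for them.

1. *Draw keys.* Give each question an independent uniform key $U_x\in[0,1]$. For each leader, all questions are alive at level 0.

2. *Thin and refine.* For $j=0,\dots,J-1$ and each leader, give each stratum $\sigma$ a rate $\pi_\sigma$. It is the largest element of $\{1,\frac12,\dots,2^{-\lceil\log_2M\rceil}\}$ for which at most $\Lambda m_j$ living questions in $\sigma$ have $U_x\le\pi_\sigma$. For $x$ in $\sigma$ put
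$$\pi_j(x)=\min\{1,\max(\pi_\sigma,\Lambda w_j(x)/\tau)\},\qquad q_j(x)=\min_{i\le j}\pi_i(x).$$
Question $x$ stays alive if $U_x\le q_j(x)$. Abandon the epoch if some stratum has no admissible rate, or if the leaders together keep more than $4S\Lambda m_j$ questions. Otherwise read the next label of every survivor.

3. *Estimate both ends.* Treat each metric with the rates of its leader. Let $y_x$ be the infimum of $g$ on $W_J(x)$. Each label at a level $j<J$ has a *center*. In flat and smooth strata the center is the infimum of $g$ on the window. In a single stratum it may be that infimum plus any nonnegative multiple of $\varepsilon$, provided it does not exceed the supremum. Let $c_j(x)$ be the center of $z_j(x)$, and $c_J(x)=y_x$. Let $j(x)$ be the first level with $q_j(x)<1$, or $J$ if there is none. Put
$$X_x=\sum_{j(x)\le j<J}\{c_{j+1}(x)-c_j(x)\}\frac{\mathbf 1\{U_x\le q_j(x)\}}{q_j(x)},$$
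$$T=\sum_x\{c_{j(x)}(x)+X_x\},\qquad R=a\ell+\frac1a\sum_xX_x^2 .$$
These quantities use only labels that were read. Choose the centers that minimize $R$, and call the result $(T^-,R^-)$. Repeat with $y_x$ equal to the supremum of $g$ on $W_J(x)$ to get $(T^+,R^+)$.

4. *Stop or continue.* The interval for the metric is $[(T^--R^-)/M,\ (T^++R^+)/M]$. Stop if every interval has width at most $2(1+\gamma)\varepsilon$.

*Proof of coverage.* Fix an epoch. By (A2) in Appendix A, with probability at least $1-\delta_J/2$,
$$|z_j(x)-u_x|\le h_j\qquad\text{for all }x\text{ and }j\le J.\tag{5}$$
Condition on all potential answers and assume (5). The windows of each question are then nested, and $u_x\in W_j(x)\subset[u_x-4h_j,u_x+4h_j]$. So $M\theta_f$ lies between the two versions of $\sum_xy_x$.

Call a choice of all rates $\pi_\sigma$ and all centers a *design*. Each metric has at most $\{(2+\log_2M)(1+1/\varepsilon)\}^{JS}$ designs. For a fixed design, $X_x$ depends only on $U_x$, and $\mathbb EX_x=y_x-c_{j(x)}(x)$.

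Nesting and (1) give $|c_{j+1}(x)-c_j(x)|\le2w_j(x)$. If $q_j(x)<1$, then $q_j(x)\ge\Lambda w_i(x)/\tau\ge\Lambda w_j(x)/\tau$ for some $i\le j$. Therefore
$$|X_x|\le2J\tau/\Lambda\le a/2.\tag{6}$$
By (A4),
$$\Bigl|T-\sum_xy_x\Bigr|\le R\tag{7}$$
except with probability $2e^{-\ell}$. For large $C_1$, a union bound gives (7) for all metrics, both ends and all designs, except with probability $\delta_J/4$. This includes the designs that the audit selects from the data. An epoch thus errs with probability at most $\delta_J$, and $\sum_J\delta_J<\delta$. ∎

Appendix C proves the cost bound. Level $j$ refines about $4^{J-j}$ questions at about $4^j$ answers each, so an epoch costs $4^J$ times a polynomial in $r$, $1/\gamma$ and logarithms. Once $4^J>16\Psi$, each stratum contributes only $O(\tau^2/\Lambda)$ to $\sum_x\mathbb EX_x^2$, and the epoch stops with high probability.

## 5 Where the guarantee ends

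Theorem 2 works because a question's coarse location says little about its fine behavior beyond what the shape of the metric already says. This fails if a cheap measurement identifies the question, since a competitor can then undo the shuffle.

**Proposition 5 (Two limits).** *Let $\delta=1/4$ and let $M$ be large. In each of the following settings, every $2\varepsilon$-valid audit has a benchmark at which*
$$\mathbb EN\ge\frac{c\sqrt M}{\log M}\,\mathrm{OPT}_\varepsilon .$$

*(i) One nondecreasing metric with $M+1$ pieces, at a precision $\varepsilon\asymp M^{-3/2}$.*

*(ii) Best-of-$K$ accuracy with $K=M$ and $\varepsilon\asymp M^{-1/2}$, when answers carry visible scores, a benchmark is a list of arbitrary score–correctness laws, and audits must be valid for all such lists.*

The proof is in Appendix E. By (i), the factor $r^3$ in Theorem 2 cannot be replaced by a power below $r^{1/2}$. By (ii), the obstruction found by Sarkar and Baichoo survives shuffling when scores are arbitrary.

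## 6 Related work

**Statistics of model evaluation.** Zhang et al. (2026) determine when pass@$k$ can be extrapolated from a capped number of answers per question. For a fixed list they also give anytime-valid intervals, and optimal allocations in the large-budget limit at fixed interior probabilities. Lin et al. (2026) find minimax rates for threshold and piecewise polynomial metrics when all questions receive equally many answers. Ye (2026) gives variance-adaptive confidence regions for a fixed benchmark, with local lower bounds that match them in part. These works do not determine the adaptive cost at a given list and precision.

**Adaptive sampling of many means.** Lee and Valiant (2021) find the optimal cost of estimating the fraction of coins above a threshold, given a gap. Wang et al. (2022) and Nguyen (2026) give worst-case rates for other functionals of a population of means. Baharav et al. (2022) sample adaptively to evaluate a smooth function of a fixed vector of means. Narayanan et al. (2024) prove order-oblivious instance optimality for estimation from blocks that are read exactly. Simchowitz et al. (2017) prove lower bounds over permutations for best-arm identification. Han and Niles-Weed (2024) use permanents to compare permutation mixtures with product laws under nonadaptive observation. Lemma 7 has a similar aim under adaptive observation.

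**Sampling design.** The ingredients of the audit are classical. They are multiphase sampling (Neyman, 1938), inverse-probability weights (Horvitz and Thompson, 1952), multilevel telescoping with adaptive refinement (Giles, 2015; Giles and Haji-Ali, 2019), and a penalized exponential inequality (Fan et al., 2015).

**The closest work.** Sarkar and Baichoo (2026) supply the problem of certifying a curve on a fixed list, and the open question. Their calibration term is an analogue of $A$, and their term for telling questions apart is an analogue of $B$ at the coarsest scale. Proposition 5 extends their guess-and-verify argument, which they credit to Narayanan et al. (2024). The formula (2), its lower bound against a competitor that knows the exact multiset, and its attainment at finite precision are the contributions of this paper.

## 7 Discussion

For a curve with few bends, certification amounts to a stack of surveys, one for each resolution. The most expensive survey sets the price. An audit that knows the distribution of difficulty exactly still has to pay it, so advance knowledge of that kind cannot save more than the factors in Theorem 2.

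Theorem 2 is a statement about rates. Its logarithmic factors are large, and we make no claim that the thinning audit is competitive in practice or that its search over centers is fast. Every generated answer is graded. Plurality voting among three or more answers is not a function of the success probability and is not covered. For best-of-$k$ with arbitrary scores, Proposition 5 shows that a finite-precision theory needs a weaker competitor than ours.

# Appendix

## A Proofs: conventions

The letters $c$ and $C$ denote positive universal constants that may change from line to line. The Bernoulli laws with means $\sin^2u$ and $\sin^2v$ have Hellinger affinity $\cos(u-v)$. We use four standard facts.

**(A1)** Suppose two lists differ only at certain questions, by at most $h\le\pi/2$ in each $u_x$. If an event is decided using at most $n$ answers at those questions, its two probabilities differ by at most $h\sqrt n$. Indeed, the affinity of $n$ adaptive steps is at least $\cos^nh$ by induction, so the total variation is at most $(1-\cos^{2n}h)^{1/2}$.

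**(A2)** From $t$ answers, $\mathbb P\{|\arcsin\sqrt{\hat p}-u|>\eta\}\le2e^{-t\eta^2}$. This is Chernoff's bound with $\operatorname{kl}(\sin^2v,\sin^2u)\ge-2\log\cos(u-v)\ge(u-v)^2$.

**(A3)** A sum of independent variables in $[0,b]$ exceeds twice its mean plus $b\ell$ with probability at most $e^{-\ell}$. This follows from $\mathbb Ee^{X/b}\le\exp\{(e-1)\mathbb EX/b\}$.

**(A4)** For independent $X_x$ with $|X_x|\le a/2$, we have $|\sum(X_x-\mathbb EX_x)|\le a\ell+\sum X_x^2/a$ except with probability $2e^{-\ell}$. Apply $e^{v-v^2}\le1+v$, valid for $v\ge-1/2$, to $v=\pm X_x/a$, multiply the expectations, and use Markov's inequality.

## B Proof of Theorem 2(i)

Fix one metric and a valid audit whose average cost $\bar N$ over relabelings of $\mathbf p$ is finite. Let the audit first shuffle the questions at random. It stays valid, and it now has expected cost $\bar N$ at every relabeling.

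Fix an unresolved scale $h$. Since $A$, $B$ and the $o_x$ are constant for $h\ge\pi/2$, we may assume $h\le\pi/2$. Put $m=700\bar Nh^2$. We prove that $A(h)\le m$ and $B(h)\le Cm\log^2(2M)$, which gives the theorem.

### B.1 Questions that may have moved

Let $T_x$ be the expected number of answers at $x$, and let $a_x=\min\{1,o_x(h)/\tau\}$. There is a set $D$ of questions with
$$\sum_{x\in D}o_x(h)>2\tau,\qquad T_D:=\sum_{x\in D}T_x\le\frac{3\bar N}{A(h)}.$$
If $A(h)\le2$, take all questions. Otherwise sort those with $a_x>0$ by increasing $T_x/a_x$, and take the shortest initial segment with $\sum a_x>2$. That sum is at most 3, which gives the bound on $T_D$.

Moving each $u_x$ with $x\in D$ by at most $h$ gives two lists $\mathbf p^+$ and $\mathbf p^-$ whose targets differ by more than $2\varepsilon$. Under $\mathbf p$, with probability at least $7/8$ the audit stops after at most $8T_D$ answers in $D$. Its interval always misses one of the two targets. So for one sign, the event that it stops within this count and misses $\theta_f(\mathbf p^\pm)$ has probability at least $7/16$. Under $\mathbf p^\pm$ the same event has probability at most $1/4$.

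By (A1), $8T_Dh^2\ge(3/16)^2$. Hence $A(h)\le m$, and $m\ge1$ by (4).

### B.2 Weighted permutations are stable

For an $n\times n$ matrix $W$ with entries in $[1,e^{0.1}]$, draw a bijection from rows to columns with probability proportional to the product of its entries. Let $P_{xi}$ be the probability that row $x$ receives column $i$.

**Lemma 6 (Stability).** *We have $P_{xi}\le e^{0.2}/n$. If column $j$ is replaced by another column with entries in $[1,e^{0.1}]$, the new probabilities satisfy $|\log(P'_{xi}/P_{xi})|\le1/n$ for all $x$ and all $i\ne j$.*

*Proof.* Let $Z_{xi}$ be the permanent of the minor without row $x$ and column $i$. Then $P_{xi}$ is proportional to $W_{xi}Z_{xi}$. Two minors from the same row differ in one column, so their permanents differ by a factor of at most $e^{0.1}$. This gives the first claim.

The second claim is empty for $n=1$, and we use induction. Fix $x$, and put $\lambda_y=W'_{yj}/W_{yj}\in[e^{-0.1},e^{0.1}]$. Let $\xi_j=\lambda_x$, and for $i\ne j$ let
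$$\xi_i=Z'_{xi}/Z_{xi}=\sum_{y\ne x}P^{(xi)}_{yj}\lambda_y,$$
where $P^{(xi)}$ refers to the minor. Then $P'_{xi}/P_{xi}=\xi_i/\bar\xi$, where $\bar\xi=\sum_{i'}P_{xi'}\xi_{i'}$.

For $i,i'\ne j$, the two minors differ in one column other than $j$. The induction hypothesis gives
$$|\xi_i-\xi_{i'}|=\Bigl|\sum_y\bigl(P^{(xi)}_{yj}-P^{(xi')}_{yj}\bigr)(\lambda_y-1)\Bigr|\le(e^{1/(n-1)}-1)(e^{0.1}-1)\le\frac{0.43}n .$$
Also $P_{xj}|\xi_i-\xi_j|\le0.25/n$ by the first claim. Thus $|\xi_i-\bar\xi|\le0.68/n$. Both numbers are at least $e^{-0.1}$, so their logarithms differ by less than $1/n$. ∎

### B.3 Hiding a change in a shuffled list

Take $n$ cards, each carrying a value of $u$ in an interval $I\subset[0,\pi/2]$ of length $h$. Among them are $2s$ disjoint groups $G_1^+,G_1^-,\dots,G_s^+,G_s^-$ of $b$ cards each. The cards within each $G_i^-$ carry a common value.

Under $P$, the cards are dealt uniformly to $n$ questions. Under $Q$, independently for each $i$, a uniform card is first removed from $G_i^+$ and one more identical card is added to $G_i^-$. The cards are then dealt uniformly. Any other questions are the same under both laws.

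**Lemma 7 (Hiding).** *There is a universal $C_0\ge1$ with the following property. Suppose $m\ge\max(1,N_0h^2)$ and*
$$n\ge C_0m,\qquad b\ge C_0\log n,\qquad8sb\le n,\qquad nb\ge C_0ms.$$
*Then $P(E)\le Q(E)+1/4$ for every event $E$ decided by at most $N_0$ adaptively chosen answers.*

*Proof.* The *type* of a card is its identity, except that all cards of one $G_i^-$ share a type. The answers seen at a question define a likelihood function on $I$. The question is *exposed* when the maximum of this function first exceeds $e^{0.1}$ times its minimum. At that moment we add the type of its card to the transcript.

*Few questions are exposed.* We claim that, for every deal, the expected number of exposures is at most $CN_0h^2$. This is trivial for $h>1/2$, so let $h\le1/2$.

Suppose $I\subset[0,2h]$. The expected number of correct answers at the $n$ questions is at most $4h^2N_0$. A question with $t$ answers, all wrong, has likelihood ratio at most $\cos^{-2t}(2h)$, so its exposure needs $t\ge c/h^2$. The claim follows. The case $I\subset[\pi/2-2h,\pi/2]$ is symmetric.

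Otherwise $I\subset[h,\pi/2-h]$, and $\sin u\cos u$ varies by at most a factor two on $I$. Let $p$ be the success probability of a question and $p'$ any other that $I$ allows. Then
$$|p'-p|\le4h\sqrt{p(1-p)},\qquad|\operatorname{logit}p'-\operatorname{logit}p|\le\frac{4h}{\sqrt{p(1-p)}},$$
and so $\operatorname{kl}(p,p')\le16h^2$. After $Y$ successes in $t$ answers, the log-likelihood ratio is
$$(Y-tp)(\operatorname{logit}p'-\operatorname{logit}p)-t\operatorname{kl}(p,p').$$
Exposure therefore requires $h^2(Y-tp)^2/\{p(1-p)\}+h^2t\ge c$. Stop this quantity at exposure or at the end of the run. By optional stopping, its mean is at most $2h^2$ times the expected number of answers at the question. Markov's inequality and a sum over questions prove the claim.

*A halting rule.* Let $e_t$ be the conditional probability under $P$ that answer $t$ exposes a question, given the transcript and the question chosen. Halt before answer $t$ if any of the following holds:

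- at least $n/2$ questions are exposed;
- at least $b/2$ cards of some group have been revealed;
- $\sum_{t'\le t}(e_{t'}+h^2)>n/100$.

By the previous step, $\mathbb E_P\sum_{t\le N_0}(e_t+h^2)\le Cm$.

*The two posteriors are close.* Consider any time before halting. Under $P$, the posterior of the remaining deal is a weighted permutation as in Lemma 6. Its rows are the more than $n/2$ unexposed questions, its columns are the remaining cards, and its entries are likelihoods divided by their minimum over $I$. In particular, a given card lies at a given unexposed question with probability at most $2.5/n$.

Under $Q$, the same description holds conditionally on the removed cards, with $s$ columns replaced. The removed cards are among the unrevealed ones, and each possible choice has posterior weight proportional to the permanent of its matrix. Two choices that differ in one group give matrices that differ in one column. Hence a given card of $G_i^+$ is the removed one with posterior probability at most $e^{0.1}/(b/2)\le3/b$.

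Fix an unexposed question. Let $\nu$ be the posterior law of its type under $P$, and let $\rho\nu$ be that under $Q$. Given the removed cards, $s$ applications of Lemma 6 show that the probability of each retained card changes by a factor within $e^{\pm2s/n}$. An added card has the same probability as a retained card of its type. So $\rho$ is a factor within $e^{\pm2s/n}$, multiplied by

- a number in $[1-3/b,1]$, for a card of some $G_i^+$;
- a number in $[1,1+2/b]$, for the type of some $G_i^-$;
- one, for every other card.

Since $s/n\le1/(8b)$, we get $|\rho-1|\le4/b$ on the groups and $|\rho-1|\le3s/n$ elsewhere. The groups have $\nu$-mass at most $5sb/n$. Thus, for large $C_0$,
$$\rho\ge\frac12,\qquad\mathbb E_\nu(\rho-1)^2\le\chi:=\frac{82s}{nb}.\tag{8}$$

*One answer carries little information.* An answer at an exposed question, or outside the $n$ questions, has the same conditional law under $P$ and $Q$. Consider an unexposed question. Let $\mu_y(i)$ be the probability of outcome $y\in\{0,1\}$ for type $i$, and let $\bar\mu_y=\mathbb E_\nu\mu_y$. Since sine and cosine are 1-Lipschitz,
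$$|\sqrt{\mu_y}-\sqrt{\bar\mu_y}|\le h,\qquad\mu_y\le2\bar\mu_y+2h^2.\tag{9}$$
The observation is $y$, together with the type if $y$ causes exposure. Its likelihood ratio is $\tilde\rho=\mathbb E_P(\rho\mid\text{observation})\ge1/2$. Hence its divergence is $\mathbb E_P(-\log\tilde\rho)\le\mathbb E_P(\tilde\rho-1)^2$.

By Jensen's inequality and (9), each outcome $y$ contributes at most
$$\mathbb E_\nu\{\mu_y(\rho-1)^2\}\le(2\bar\mu_y+2h^2)\chi .$$
We use this bound if $y$ causes exposure or if $\bar\mu_y<h^2$. In the remaining case, $|\mu_y-\bar\mu_y|\le3h\sqrt{\bar\mu_y}$. Since $\mathbb E_\nu\rho=1$, the contribution is then
$$\frac{[\mathbb E_\nu\{(\mu_y-\bar\mu_y)(\rho-1)\}]^2}{\bar\mu_y}\le9h^2\chi .$$
Answer $t$ thus has divergence at most $(2e_t+18h^2)\chi$. By the chain rule, the halted transcripts have divergence at most $Cms/(nb)\le C/C_0$. For large $C_0$, Pinsker's inequality bounds their total variation by $1/8$.

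*Halting is unlikely.* Under $P$, the first and third halting conditions have probability at most $Cm/n$, by Markov's inequality. By (9), answer $t$ reveals a card of a given group with conditional probability at most
$$\frac{2.5b}n(2e_t+4h^2)\le\frac{10b}n(e_t+h^2).$$
Up to halting, these probabilities sum to at most $b/10$. The number $V$ of revealed cards of that group therefore satisfies $\mathbb E_Pe^V\le e^{(e-1)b/10}$, by the usual exponential supermartingale. Hence $P(V\ge b/2)\le e^{-b/4}$.

There are at most $n$ groups, so the probability of halting is at most $Cm/n+ne^{-b/4}$. This is at most $1/8$ for large $C_0$. The event that $E$ occurs without halting is decided by the halted transcript, and the lemma follows. ∎

### B.4 Questions that look alike

Fix a closed interval $I\subset[0,\pi/2]$ of length exactly $h$. This loses nothing, because enlarging $I$ decreases neither $n_I$ nor $\mathrm{SS}_I$. Write $n=n_I$. We may assume $\mathrm{SS}_I>0$ and $n\ge C_3m$ for a large constant $C_3$, since otherwise the term of $I$ in $B(h)$ is at most $C_3m$.

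*High and low questions.* Let $\mu$ be a median of the $n$ values $g(u_x)$. After replacing $g$ by $1-g$ if needed, $\sum_{u_x\in I}(g(u_x)-\mu)_+^2\ge\mathrm{SS}_I/2$. Sort the positive deviations as $d_1\ge d_2\ge\cdots$. Since $\sum_id_i^2\le(1+\log n)\max_iid_i^2$, there are $n_1\le n/2$ and $d>0$ with
$$\mathrm{SS}_I\le2(1+\log n)\,n_1d^2\tag{10}$$
such that $n_1$ *high* questions have $g\ge\mu+d$. At least $n/2$ *low* questions have $g\le\mu$.

Every question in $I$ has $o_x(h)\ge d$. So B.1 gives $n\min(1,d/\tau)\le m<n$, and therefore
$$d\le\tau m/n\le\tau.\tag{11}$$

Put
$$b=\bigl\lceil C_0\bigl(\sqrt{mn_1/n}+\log n\bigr)\bigr\rceil,\qquad s=\lfloor n_1/(4b)\rfloor .$$
We claim that $sd\le2\tau$. Suppose not, so that $s\ge1$.

*The groups.* Choose any $s$ disjoint groups $G_i^+$ of $b$ high questions. Sort the low questions by $u_x$ and cut off $\lfloor n/(2b)\rfloor\ge n/(4b)\ge2s$ consecutive blocks of $b$. The diameters of the blocks sum to at most $h$, so $s$ of them have diameter at most $8hb/n$. Take these as the $G_i^-$. In each, move all members to the value of $u$ of a member with the smallest $g$.

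Let $P_0$ be the law that shuffles the original questions of $I$ among their positions. Let $P$ and $Q$ be the laws of Lemma 7 for the modified values, and put $N_0=\lfloor16\bar N\rfloor$. The hypotheses of the lemma hold; the last one does because $nb/(ms)\ge4nb^2/(mn_1)\ge4C_0^2$. Every list under $Q$ has target at most $\theta_f(\mathbf p)-sd/M<\theta_f(\mathbf p)-2\varepsilon$.

*The contradiction.* Let $E$ be the event that the audit stops within $N_0$ answers with an interval containing $\theta_f(\mathbf p)$. Then $P_0(E)\ge11/16$ and $Q(E)\le1/4$. Applying (A1) to each deal gives
$$|P_0(E)-P(E)|\le\frac{8b\sqrt m}n\le16C_0\Bigl(\frac mn+\sqrt{\frac mn}\Bigr)\le\frac18$$
for large $C_3$. Lemma 7 now gives $11/16\le1/4+1/4+1/8$, which is false. This proves the claim.

*Conclusion.* The claim and (11) give
$$n_1d\le4b(s+1)d\le12b\tau\le C\tau\max\{\sqrt{mn_1/n},\ \log n\}.$$
If the first entry is the larger, squaring gives $nn_1d^2\le Cm\tau^2$. If the second is, multiplying by $nd\le m\tau$ gives $nn_1d^2\le Cm\tau^2\log n$. By (10), $n\,\mathrm{SS}_I/\tau^2\le Cm\log^2(2M)$ in both cases. ∎

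## C Proof of the cost bound of Theorem 2(ii)

Assume $\Psi<\infty$, and consider an epoch with $4^J>16\Psi$. By (4), the scale $4h_J$ is resolved for every metric. For $j<J$ we have $m_j\ge4$. Using (2) at unresolved scales and (3) at resolved ones, we obtain for every metric
$$\sum_xo_x(4h_J)\le2\tau,\qquad A(4h_j)\le m_j,\qquad B(2h_j)\le m_j\quad(j<J).\tag{12}$$

Condition on potential answers that satisfy (5). Let $n_\sigma$ count all questions whose label lies in stratum $\sigma$, whether or not that label is read. We apply (A3) to the counts below, and to $\sum_xX_x^2$ for every design. For large $C_1$, all these bounds hold together except with probability $\delta_J/4$. Assume that they hold, along with (7).

**The epoch is not abandoned.** For each possible rate $\pi'$, at most $2\pi'n_\sigma+\ell$ questions in $\sigma$ have key at most $\pi'$. So every rate $\pi'\le\Lambda m_j/(4n_\sigma)$ is admissible, and the smallest rate is one of these. It follows that
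$$\pi_\sigma<1\quad\Longrightarrow\quad n_\sigma>\Lambda m_j\ \text{ and }\ \pi_\sigma>\frac{\Lambda m_j}{8n_\sigma}.\tag{13}$$
For a leader, $w_j(x)\le o_x(4h_j)$. By (12), at most $2\Lambda m_j+\ell\le3\Lambda m_j$ questions have $U_x\le\Lambda w_j(x)/\tau$. Each stratum keeps at most $\Lambda m_j$ others. The total over leaders is at most $4S\Lambda m_j$.

**The second moment.** Fix a metric, an end, and a design whose rates satisfy (13). For one question put $\zeta_j=\mathbf 1\{U_x\le q_j\}/q_j$. Summation by parts gives
$$X_x=(y_x-c_{j(x)})\,\zeta_{j(x)}+\sum_{j(x)<j<J}(y_x-c_j)(\zeta_j-\zeta_{j-1}).$$
The terms are orthogonal, because $\mathbb E\zeta_i\zeta_j=1/q_{\min(i,j)}$. The increment $\zeta_j-\zeta_{j-1}$ vanishes unless $q_j=\pi_j(x)<1$, and then its second moment is at most $1/\pi_j(x)$. The same bound holds for $\zeta_{j(x)}$. Since $\pi_j(x)\ge\pi_\sigma$, (13) gives
$$\sum_x\mathbb EX_x^2\le\sum_{j<J}\ \sum_{\sigma:\,\pi_\sigma<1}\frac{8H_\sigma}{\Lambda m_j},\qquad H_\sigma=n_\sigma\sum_{x\in\sigma}\{y_x-c_j(x)\}^2.\tag{14}$$
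We show that $H_\sigma\le Cm_j\tau^2$ for suitable centers. Recall that $|y_x-c_j(x)|\le2w_j(x)$.

*Flat strata.* Here $H_\sigma\le4M^2\varepsilon^2=4\tau^2$.

*Smooth strata.* By Lemma 4, the leader has $o_x(h_J)\ge w_j(x)h_J/(6h_j)$ for each $x\in\sigma$. So (12) gives $\sum_{x\in\sigma}w_j(x)\le12\tau\sqrt{m_j}$. These oscillations are within a factor two of each other. Hence $H_\sigma\le8\{\sum_{x\in\sigma}w_j(x)\}^2\le Cm_j\tau^2$.

*Single strata.* Let $z$ be the label, let $I=[z-h_j,z+h_j]$, and let $\omega$ be the oscillation of $g$ on the window of $z$. Every $x\in\sigma$ has $u_x\in I$ and $o_x(4h_j)\ge\omega$. By (13), $n_I\ge n_\sigma>m_j$. So the bounds on $A$ and $B$ in (12) force
$$n_\sigma\omega\le m_j\tau,\qquad n_I\mathrm{SS}_I\le m_j\tau^2.$$
Choose a permitted center within $\varepsilon$ of the mean of $g(u_x)$ over the questions in $I$. Since $|y_x-g(u_x)|\le\min\{\omega,o_x(4h_J)\}$, we have $\sum_{x\in\sigma}\{y_x-g(u_x)\}^2\le2\omega\tau$. Therefore
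$$H_\sigma\le3n_\sigma(2\omega\tau+\mathrm{SS}_I+n_\sigma\varepsilon^2)\le12m_j\tau^2 .$$

**The epoch stops.** With these centers, (14) is at most $CJS\tau^2/\Lambda$. The bound from (A3) holds for all designs at once, so it applies to the audit's own rates with these centers. With (6) it gives
$$\sum_xX_x^2\le\frac{CJS\tau^2}\Lambda+\frac{4J^2\tau^2\ell}{\Lambda^2}\le\frac{\gamma^2\tau^2}{16\ell}$$
for large $C_2$. The audit's centers do at least as well, so $R^\pm\le\gamma\tau/2$. By (7) and (12), each interval has width at most
$$\frac{2\tau+2R^++2R^-}M\le2(1+\gamma)\varepsilon.$$
The epoch therefore stops with probability at least $1-\delta_J\ge7/8$.

**Summing the epochs.** Put $L_J=J+\log\{2KM/(\varepsilon\delta)\}$. Then $S\le CrL_J$, $\ell\le CrL_J^3$ and $\Lambda\le Cr^2L_J^5/\gamma^2$. On every run, epoch $J$ uses at most
$$\sum_{j<J}4S\Lambda m_jt_{j+1}\le Cr^3\gamma^{-2}L_J^8\,4^J$$
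answers. Let $J_0\ge1$ be least with $4^{J_0}>16\Psi$. Then $4^{J_0}\le64(1+\Psi)$ and $L_{J_0}\le CL$. Epoch $J_0+i$ is reached with probability at most $8^{-i}$. The expected costs thus sum to at most $Cr^3\gamma^{-2}L^8(1+\Psi)$. ∎

## D Proof of Corollary 3

Constants here may depend on $\alpha$. For pass@$k$,
$$1-g_k(u)=\cos^{2k}u\le e^{-ku^2},\qquad g_k'(u)\le C\sqrt k\,e^{-ku^2/4}.$$

*Upper bound.* Let $h\le\pi/2$ and $\eta=\max(h,k^{-1/2})$. The two estimates give $o_x(h)\le C(h/\eta)e^{-cu_x^2/\eta^2}$. At most a fraction $t^{2\alpha}$ of the questions have $u_x\le t$, so $M^{-1}\sum_xo_x(h)\le Ch\eta^{2\alpha-1}$. If $h$ is unresolved, then $\eta^{2\alpha}\ge c\varepsilon$, and hence $\eta^{-2}\le C\min(K,\varepsilon^{-1/\alpha})$. By (3), the ratio in (2) is at most $C\eta^{4\alpha-2}/\varepsilon^2$. This is the upper bound.

*Lower bound.* Let $k\le\min(K,c\varepsilon^{-1/\alpha})$ with $c$ small. Since $M\ge1/\varepsilon$, a fraction of order $k^{-\alpha}$ of the questions have $u_x\sqrt k\in[1/4,1/2]$. On $u\sqrt k\in[1/8,5/8]$, the derivative $g_k'$ has order $\sqrt k$. So $h=C\varepsilon k^{\alpha-1/2}$ is unresolved for a large $C$, provided $c$ is small enough that $h\le k^{-1/2}/8$. By (4), $\Psi$ is at least a constant times $k^{1-2\alpha}/\varepsilon^2$. Take $k=1$ and the largest permitted $k$. ∎

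## E Proof of Proposition 5

**A common lower bound.** Both constructions use independent fair bits $t_1,\dots,t_M$. The law at question $x$ depends only on $t_x$. The target is a constant plus $\kappa\sum_xt_x$, and $\varepsilon=c_0\kappa\sqrt M$ for a small constant $c_0$.

Given a transcript, the bits are independent. If at least $M/2$ of them have posterior mean in $[1/4,3/4]$, every atom of their sum is at most $C/\sqrt M$. An interval of width $4\varepsilon$ then covers with posterior probability at most $1/2$. For a valid audit with finite expected cost, this can happen with probability at most $1/2$. So its transcript has mutual information at least $cM$ with the bits.

If each answer carries conditional information at most $\iota$, the chain rule shows that some $t$ has $\mathbb EN\ge cM/\iota$.

**Part (i).** Let $z_i=1/4+i/(2M)$ for $i\le M$, and let $f(p)=M^{-1}\#\{i:p>z_i\}$. Take $p_x=z_x+(2t_x-1)\Delta$ with $\Delta=M^{-2}$. Then $\kappa=M^{-2}$ and $\iota\le C\Delta^2$, so some $t$ costs $cM^5$ answers.

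A competitor built for this $t$ makes two checks.

1. It estimates every success probability to within $1/(16M)$. It checks that the estimates lie within $1/(8M)$ of distinct steps $z_i$, which matches questions to steps.
2. It draws $C\sqrt M$ random questions and estimates each to within $\Delta/3$. It checks that each estimate is within $\Delta/3$ of $z_i+(2t_i-1)\Delta$, where $z_i$ is the question's step.

With $O(M^{9/2}\log M)$ answers, all estimates are accurate except with probability $M^{-C'}$, for any fixed $C'$. If both checks pass, the competitor returns its known target $\pm\varepsilon$. Otherwise it runs the audit of Theorem 2 with precision $\varepsilon/2$, $\gamma=1$ and error probability $1/8$.

Suppose the estimates are accurate, the first check passes, and the known target is wrong by more than $\varepsilon$. Then more than $c_0\sqrt M$ questions lie on the wrong side of their steps. For large $C$, the second check finds one with probability at least $15/16$. So the competitor is valid.

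On relabelings of its own list, the fallback has cost polynomial in $M$ and is used with probability at most $M^{-C'}$. Hence $\mathrm{OPT}_\varepsilon\le CM^{9/2}\log M$.

**Part (ii).** Let $\eta=4(\log M)/M$. With probability $\eta$, an answer at $x$ has score $M+1$ and correctness $t_x$. Otherwise it has score $x$ and is wrong. Then $\kappa=\{1-(1-\eta)^K\}/M$ and $\iota\le\eta\log2$, so some $t$ costs $cM^2/\log M$ answers.

The competitor draws six answers at every question. It guesses the bit $t_i$ if the lowest score is an integer $i\in\{1,\dots,M\}$, and guesses zero otherwise. It then runs best-of-$K$ afresh at $\lceil3/\varepsilon\rceil$ random questions. If every outcome equals the guess, it returns the mean guess $\pm\varepsilon$. Otherwise it runs a fixed Hoeffding design with error probability $1/8$, at cost $O(K/\varepsilon^2)$.

If the mean guess is wrong by more than $\varepsilon$, each outcome disagrees with its guess with probability more than $\varepsilon$. All of them agree with probability at most $e^{-3}<1/8$, so the competitor is valid.

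On relabelings of its own benchmark, it falls back with probability at most $M\eta^6+\lceil3/\varepsilon\rceil M^{-4}\le M^{-2}$. Hence $\mathrm{OPT}_\varepsilon\le CM^{3/2}$. ∎
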